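\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Da}{\mathcal{D}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Ka}{\mathcal{K}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\tn}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
  \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}

\title{A scalar proof of the entropic continuity bounds for conditional
covariances, with an application to Sinkhorn potentials}
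\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Del Moral's entropic continuity theorem, which compares
the conditional means and covariances of two Markov transitions through a
relative entropy. In an eigenbasis of the difference of two covariance matrices,
the mean and covariance estimates both follow from one scalar inequality: a
covariance is at most the product of the standard deviations. No cross covariance
matrix is estimated, and no optimal coupling is selected.

The argument also halves the coefficient of the linear term and replaces a trace
by a spectral norm. This leads to dimension-free entropic bounds for conditional
covariances and for the Hessians of Sinkhorn potentials.
\end{abstract}

\section{An entropic continuity theorem revisited}

In entropic optimal transport, the first two derivatives of a potential are
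expressed through the conditional mean and covariance of a bridge. The convergence
of Sinkhorn's algorithm, on the other hand, is often measured in relative entropy;
see~\cite{dm-contraction} and the survey~\cite{dm-jasra}. Del
Moral~\cite[Theorem~1.1]{dm} connected the two by bounding differences of
conditional moments in terms of relative entropy, assuming only a quadratic
transportation cost inequality. Greco and Tamanini~\cite{gt} obtained related
Hessian estimates, under other hypotheses, by stochastic control methods.

Our purpose is to simplify the proof in~\cite{dm}, which is the only proof of this
theorem that we know. That proof bounds the means by one argument. For the
covariances, it splits their difference into three cross covariance matrices,
controls one by a trace inequality and a correction for the means, and controls
the other two entry by entry. It also averages optimal couplings over the starting
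point, which implicitly requires a measurable selection of these couplings
(cf.~\cite[Corollary~5.22]{villani-09}).

Here we first diagonalize the difference of the covariances. Its eigenvalues are
then differences of scalar variances, and the single inequality (\ref{scalar})
controls the means and the covariances together. The averaging of couplings
becomes a one-line application of Kantorovich duality, which the mean and
covariance bounds do not need. The final integration in the starting point is the
same as in~\cite{dm}.

The ingredients are classical. The scalar inequality is the one-dimensional case
of Gelbrich's bound~\cite{gelbrich}. Working in an eigenbasis of the difference of
two positive matrices is a familiar way of comparing trace distance and
fidelity~\cite{fvdg}. Lemma~\ref{lem} can also be deduced from the
multidimensional Gelbrich bound and the factorization formula for the Bures
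distance~\cite{bjl}, so we claim no novelty for it as a matrix inequality. A
related estimate for bounded supports appears in~\cite[Section~3]{lon}. The first
inequality in (\ref{eq-0}) is the convexity of the transport
cost~\cite[Theorem~4.8]{villani-09}, and its proof by duality is standard.

We keep the notation of~\cite{dm}. A Markov transition $\Ka$ on $\RR^d$ has
conditional mean and covariance
\[
m_{\Ka}(x):=\int\Ka(x,dy)\,y,\qquad
\sigma_{\Ka}(x):=\int\Ka(x,dy)\,(y-m_{\Ka}(x))(y-m_{\Ka}(x))'.
\]
Given a probability measure $\mu$, we write $\mu\times\Ka$ for the joint law
$\mu(dx)\Ka(x,dy)$ and $\mu\Ka$ for its second marginal. The Wasserstein distance
$\Da_2$, the relative entropy $\Ha$, the inequality $\TT_2(\rho)$ and the norms
are recalled in Section~\ref{sec-not}.

\begin{theo}\label{theo-1}
Let $\mu$ be a probability measure and let $\Ka,\La$ be Markov transitions on
$\RR^d$. Suppose that $\Ka$ satisfies $\TT_2(\rho)$ for some $\rho>0$, and put
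$H:=\Ha(\mu\times\La\,|\,\mu\times\Ka)$. Then
\begin{equation}\label{eq-0}
\Da_2(\mu\La,\mu\Ka)^2\leq\int\mu(dx)\,\Da_2(\delta_x\La,\delta_x\Ka)^2
\leq 2\rho H.
\end{equation}
Moreover,
\begin{align}
\tn{m_{\Ka}-m_{\La}}_{2,\mu}^2&\leq 2\rho H,\label{eq-1}\\
\tn{\sigma_{\Ka}-\sigma_{\La}}_{1,\mu}&\leq 2\rho H+s\,(8\rho H)^{1/2},
\label{eq-2}
\end{align}
where $s^2:=\int\mu(dx)\,
\min\{\Vert\sigma_{\Ka}(x)\Vert_2,\Vert\sigma_{\La}(x)\Vert_2\}$.
\end{theo}

The estimates (\ref{eq-0}) and (\ref{eq-1}) are those of~\cite{dm}. The covariance
bound stated there is
\[
4\rho H+c_{\mu,\La}\,(8\rho H)^{1/2}\qquad\text{with}\qquad
c_{\mu,\La}^2:=\int\mu(dx)\,\tr(\sigma_{\La}(x)).
\]
The spectral norm of a covariance matrix is at most its trace, so
$s\leq c_{\mu,\La}$. Thus Theorem~\ref{theo-1} contains the whole of
\cite[Theorem~1.1]{dm}. The constant $c_{\mu,\La}$ is typically of order
$\sqrt d$, whereas $s$ is bounded independently of $d$ and $\La$.

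\begin{cor}\label{cor-1}
In the setting of Theorem~\ref{theo-1} we have $s^2\leq\rho$, and therefore
\[
\tn{\sigma_{\Ka}-\sigma_{\La}}_{1,\mu}\leq\rho\,\big(2H+(8H)^{1/2}\big).
\]
\end{cor}

\section{Some notation and standard facts}\label{sec-not}

Vectors are columns, $v'$ denotes the transpose and $\Vert\cdot\Vert$ the
Euclidean norm. The spectral and Frobenius norms of a matrix are
$\Vert\cdot\Vert_2$ and $\Vert\cdot\Vert_F$. For a vector or matrix valued
function $v$ we set $\tn{v}_{k,\mu}^k:=\int\mu(dx)\Vert v(x)\Vert_F^k$. We write
$p(f):=\int f\,dp$ and $\Ka(f)(x):=(\delta_x\Ka)(f)$, where
$\delta_x\Ka=\Ka(x,\cdot)$. Bounds with an infinite right-hand side are void, and
$0\cdot\infty=0$.

For probability measures $p,q$ on $\RR^d$, the quantity $\Da_2(p,q)^2$ is the
infimum of $\EE\Vert Y-Z\Vert^2$ over all couplings $Y\sim p$, $Z\sim q$. The
relative entropy $\Ha(q\,|\,p)$ equals $q(\log(dq/dp))$ if $q\ll p$, and $\infty$
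otherwise. The measure $p$ satisfies $\TT_2(\rho)$ if
\begin{equation}\label{T2}
\Da_2(q,p)^2\leq 2\rho\,\Ha(q\,|\,p)\quad\text{for every probability measure }q.
\end{equation}
A transition $\Ka$ satisfies $\TT_2(\rho)$ if every $\delta_x\Ka$ does.

Finiteness of the second moment passes from one measure to any other at finite
$\Da_2$-distance from it. In particular, (\ref{T2}) forces $p$ to have a finite
second moment: take for $q$ the measure $p$ conditioned on a ball of positive
mass.

We use two textbook facts. The first is the chain rule
\cite[Theorem~C.3.1]{dupuis-ellis}, in which the integrand is measurable:
\begin{equation}\label{chain}
\Ha(\mu\times\La\,|\,\mu\times\Ka)=\int\mu(dx)\,\Ha(\delta_x\La\,|\,\delta_x\Ka).
\end{equation}
The second is Kantorovich duality \cite[Theorem~1.3]{villani-03}: for all
probability measures $p,q$,
\begin{equation}\label{dual}
\Da_2(p,q)^2=\sup_{(f,g)}\,\{p(f)-q(g)\},
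\end{equation}
where $f,g$ range over the bounded continuous functions such that
$f(y)-g(z)\leq\Vert y-z\Vert^2$ for all $y,z$. In particular $\Da_2$ is lower
semicontinuous for weak convergence, so $x\mapsto\Da_2(\delta_x\La,\delta_x\Ka)$
is measurable.

\section{Proof of Theorem~\ref{theo-1}}

\begin{lem}\label{lem}
Let $Y,Z$ be square integrable random vectors in $\RR^d$ with covariance matrices
$A,B$, and let $D$ be the $\Da_2$-distance between their laws. Then
\[
\Vert\EE Y-\EE Z\Vert\leq D\qquad\text{and}\qquad
\Vert A-B\Vert_F\leq D\,\big(D+2\Vert B\Vert_2^{1/2}\big).
\]
\end{lem}

\begin{proof}
The statement is invariant under orthogonal changes of coordinates, so we may
assume that $A-B$ is diagonal. Its diagonal entries are $a_i^2-b_i^2$, where
$a_i,b_i$ are the standard deviations of $Y_i,Z_i$. Under any coupling we have
$\operatorname{Cov}(Y_i,Z_i)\leq a_ib_i$, that is,
\begin{equation}\label{scalar}
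(\EE Y_i-\EE Z_i)^2+(a_i-b_i)^2\leq\EE\big[(Y_i-Z_i)^2\big].
\end{equation}
Summing over $i$ and taking the infimum over couplings gives
\[
\Vert\EE Y-\EE Z\Vert^2+\Vert a-b\Vert^2\leq D^2,
\]
which contains the first claim. Since $b_i^2=B_{ii}\leq\Vert B\Vert_2$, it also
gives the second:
\[
\Vert A-B\Vert_F=\Big(\sum_i(a_i-b_i)^2(a_i+b_i)^2\Big)^{1/2}
\leq D\,\max_i\big((a_i-b_i)+2b_i\big)
\leq D\,\big(D+2\Vert B\Vert_2^{1/2}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo-1}]
Put $w(x):=\Da_2(\delta_x\La,\delta_x\Ka)$. Every pair $(f,g)$ in (\ref{dual})
satisfies $\La(f)-\Ka(g)\leq w^2$ pointwise. Hence
\[
\Da_2(\mu\La,\mu\Ka)^2=\sup_{(f,g)}\,\mu\big(\La(f)-\Ka(g)\big)
\leq\mu(w^2)\leq 2\rho H,
\]
where the last step uses (\ref{T2}) and (\ref{chain}). This is (\ref{eq-0}).

For the other two bounds we may assume $H<\infty$. Then, for $\mu$-almost every
$x$, $w(x)$ is finite and both $\delta_x\Ka$ and $\delta_x\La$ have finite second
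moments. Lemma~\ref{lem}, applied to these two laws in either order, gives
\[
\Vert m_{\Ka}-m_{\La}\Vert^2\leq w^2,\qquad
\Vert\sigma_{\Ka}-\sigma_{\La}\Vert_F\leq
w^2+2w\,\min\{\Vert\sigma_{\Ka}\Vert_2,\Vert\sigma_{\La}\Vert_2\}^{1/2}.
\]
Integrate against $\mu$ and apply the Cauchy--Schwarz inequality to the last term.
The right-hand sides give at most $\mu(w^2)$ and $\mu(w^2)+2s\,\mu(w^2)^{1/2}$.
Since $\mu(w^2)\leq2\rho H$, we obtain (\ref{eq-1}) and (\ref{eq-2}).
\end{proof}

The basis in Lemma~\ref{lem} does not appear in its conclusion, so it need not be
chosen measurably in $x$. Also, the second paragraph of the last proof works
equally well with $w(x)^2$ replaced by its majorant
$2\rho\,\Ha(\delta_x\La\,|\,\delta_x\Ka)$. Thus (\ref{eq-1}) and (\ref{eq-2}) use
nothing about $\Da_2$ beyond its definition.

The corollary is not needed to recover the theorem of~\cite{dm}. It follows from
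the usual linearization of (\ref{T2}), as in~\cite{otto-villani}.

\begin{proof}[Proof of Corollary~\ref{cor-1}]
Fix $x$ and a unit vector $u$. Set $p:=\delta_x\Ka$ and
$\xi(y):=u'(y-m_{\Ka}(x))$. Let $f$ be bounded and measurable with $p(f)=0$. For
small $t$, the measure $p_t:=(1+tf)\,p$ is a probability measure. By the mean
estimate of Lemma~\ref{lem} and by (\ref{T2}),
\[
t^2\,p(f\xi)^2=p_t(\xi)^2\leq 2\rho\,\Ha(p_t\,|\,p)=\rho\,t^2\,p(f^2)+O(|t|^3).
\]
Therefore $p(f\xi)^2\leq\rho\,p(f^2)$. Letting $f\to\xi$ in $L^2(p)$ gives
$u'\sigma_{\Ka}(x)u=p(\xi^2)\leq\rho$. Thus $\Vert\sigma_{\Ka}(x)\Vert_2\leq\rho$
for every $x$, and $s^2\leq\rho$.
\end{proof}

The coefficient of the linear term in (\ref{eq-2}) is optimal. To see this, take
$d=1$ and the constant transitions $\delta_x\Ka=\mathcal N(0,\rho)$ and
$\delta_x\La=\mathcal N(0,r\rho)$ with $r>1$. Then $\TT_2(\rho)$ holds by
Talagrand's inequality~\cite{talagrand}, and $s^2=\rho$, $2H=r-1-\log r$. The
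left-hand side of (\ref{eq-2}) equals $\rho(r-1)$, which is equivalent to
$2\rho H$ as $r\to\infty$, while the square root term is $O(\sqrt r)$.

\section{Entropic optimal transport}

\subsection{Bridges and their potentials}

We apply Corollary~\ref{cor-1} in the setting of \cite[Section~4]{dm}. Let
$\mu(dx)=e^{-U(x)}dx$ and $\eta(dy)=e^{-V(y)}dy$ be probability measures. Let
$Q(x,\cdot)=\mathcal N(\alpha+\beta x,\tau)$ with $\tau$ positive definite and
$\beta$ invertible, and put $\chi:=\tau^{-1}\beta$. For a function $\varphi$ such
that $0<Q(e^{-\varphi})<\infty$ everywhere, define
\[
F_\varphi:=\log Q(e^{-\varphi}),\qquad
Q_\varphi(x,dy):=e^{-\varphi(y)-F_\varphi(x)}\,Q(x,dy).
\]
The Schr\"odinger bridge $P_{\mu,\eta}$ minimizes $\Ha(\cdot\,|\,\mu\times Q)$
among the couplings of $\mu$ and $\eta$. Sinkhorn's algorithm approximates it by
measures $\Pa_n$, obtained from $\Pa_0=\mu\times Q$ by fitting the two marginals
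in turn. In terms of the Schr\"odinger potentials $(\UU,\VV)$ and the Sinkhorn
potentials $(U_n,V_n)$, which we assume finite, we have
\[
P_{\mu,\eta}=\mu\times Q_{\VV},\quad \UU=U+F_{\VV},\qquad
\Pa_{2n}=\mu\times Q_{V_{2n}},\quad U_{2n}=U+F_{V_{2n}};
\]
see~\cite{nutz} and \cite[Section~4.4]{dm}.

\subsection{Gradient and Hessian estimates}

\begin{cor}\label{cor-2}
Suppose that $Q_{V_{2n}}$ satisfies $\TT_2(\rho)$, and put
$H_n:=\Ha(P_{\mu,\eta}\,|\,\Pa_{2n})$. Then
\begin{align*}
\tn{\nabla(U_{2n}-\UU)}_{2,\mu}^2&\leq 2\rho\,\Vert\chi\Vert_2^2\,H_n,\\
\tn{\nabla^2(U_{2n}-\UU)}_{1,\mu}&\leq
\rho\,\Vert\chi\Vert_2^2\,\big(2H_n+(8H_n)^{1/2}\big).
\end{align*}
\end{cor}

\begin{proof}
Up to a quadratic polynomial in $x$ that does not depend on $\varphi$, the
function $F_\varphi(x)$ equals $\log\int e^{y'\chi x-\varphi(y)}\,Q(0,dy)$. This
logarithmic Laplace transform is finite everywhere, hence smooth, with gradient
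$\chi'm_{Q_\varphi}$ and Hessian $\chi'\sigma_{Q_\varphi}\chi$. With
$\Ka=Q_{V_{2n}}$ and $\La=Q_{\VV}$ we get the identities used in~\cite{dm}:
\[
\nabla(U_{2n}-\UU)=\chi'(m_{\Ka}-m_{\La}),\qquad
\nabla^2(U_{2n}-\UU)=\chi'(\sigma_{\Ka}-\sigma_{\La})\chi.
\]
Now apply (\ref{eq-1}) and Corollary~\ref{cor-1}.
\end{proof}

For marginals that are log-concave at infinity, \cite[Section~4.2]{dm} records two
results of~\cite{dm-contraction}: the hypothesis of Corollary~\ref{cor-2} holds
with one constant $\rho$ for all $n\geq1$, and $H_n$ decays geometrically.
Corollary~\ref{cor-2} then gives the exponential Hessian estimate of
\cite[Section~4.4]{dm}, with $\sqrt\rho$ in place of the constant defined there by
the trace of the bridge covariance.

\begin{thebibliography}{99}

\bibitem{bjl}
R.~Bhatia, T.~Jain, Y.~Lim. On the Bures--Wasserstein distance between positive
definite matrices. Expositiones Mathematicae, vol.~37, pp.~165--191 (2019).

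\bibitem{dm}
P.~Del Moral. Entropic continuity bounds for conditional covariances with
applications to Schr\"odinger and Sinkhorn bridges. arXiv:2504.18822 (2025).

\bibitem{dm-contraction}
P.~Del Moral. A contraction theory for Sinkhorn and Schr\"odinger bridges via
log-Sobolev inequalities. arXiv:2503.15963 (2025, revised 2026).

\bibitem{dm-jasra}
P.~Del Moral, A.~Jasra. New trends in the stability of Sinkhorn semigroups.
arXiv:2601.12633 (2026).

\bibitem{dupuis-ellis}
P.~Dupuis, R.~S.~Ellis. A Weak Convergence Approach to the Theory of Large
Deviations. Wiley (1997).

\bibitem{fvdg}
C.~A.~Fuchs, J.~van de Graaf. Cryptographic distinguishability measures for
quantum-mechanical states. IEEE Transactions on Information Theory, vol.~45,
pp.~1216--1227 (1999).

\bibitem{gelbrich}
M.~Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on
Euclidean and Hilbert spaces. Mathematische Nachrichten, vol.~147, pp.~185--203
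(1990).

\bibitem{gt}
G.~Greco, L.~Tamanini. Hessian stability and convergence rates for entropic and
Sinkhorn potentials via semiconcavity. arXiv:2504.11133 (2025).

\bibitem{lon}
U.~Lim, H.~Oberhauser, V.~Nanda. Tangent space and dimension estimation with the
Wasserstein distance. arXiv:2110.06357 (2021).

\bibitem{nutz}
M.~Nutz. Introduction to Entropic Optimal Transport. Lecture notes, Columbia
University (2021).

\bibitem{otto-villani}
F.~Otto, C.~Villani. Generalization of an inequality by Talagrand and links with
the logarithmic Sobolev inequality. Journal of Functional Analysis, vol.~173,
pp.~361--400 (2000).

\bibitem{talagrand}
M.~Talagrand. Transportation cost for Gaussian and other product measures.
Geometric and Functional Analysis, vol.~6, pp.~587--600 (1996).

\bibitem{villani-03}
C.~Villani. Topics in Optimal Transportation. American Mathematical Society
(2003).

\bibitem{villani-09}
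C.~Villani. Optimal Transport: Old and New. Springer (2009).

\end{thebibliography}

\end{document}
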